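\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ru}{R_{\mathrm{u}}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\begin{document}

\title{Exact Load-Memory Trade-offs for Data Shuffling\\ with Coded Cache Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study worst-case data shuffling between a master node that holds $N$ files and $K$ worker nodes, each of which can store $\hS N/K$ files. Elmahdy and Mohajer showed that, under uncoded cache placement, the optimal load is $\frac{N}{K}\frac{K-\hS}{\hS}$ at integer $\hS$, with linear interpolation in between. We remove the restriction on the placement. For every $K\geq 3$ and every multiple $N$ of $K$, we achieve a strictly smaller load at every non-integer $\hS<K-1$. For every $K\geq 4$, we also exhibit storage sizes at which the load falls below the expression $\frac{N}{K}\frac{K-\hS}{\hS}$ itself. We then prove lower bounds for arbitrary, possibly nonlinear, placement and delivery. They match the proposed schemes for $\hS\leq \frac{K+1}{K-1}$ and for $\hS\geq \frac{K(K-2)}{K-1}$. We obtain the entire information-theoretic trade-off for three worker nodes, and the trade-off for four worker nodes outside the interval $2<\hS<8/3$.
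\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} learning tasks are commonly divided among many machines, each of which processes one batch of the training data. The batches are redrawn between epochs, because reshuffling improves the statistical behavior of the algorithm. Every reshuffle moves most of the data-set through the network, and this traffic can dominate the running time.

When the batches are sent over a broadcast link, spare storage at the machines can be exchanged for a smaller communication load \cite{lee}. The best possible exchange is known when the storage holds verbatim pieces of the data \cite{EM}. This paper asks what changes when it may hold arbitrary functions of the data.

\subsection{Related Works}
\subsubsection{Data Shuffling in the Master-Worker Framework}
Coded shuffling was introduced by Lee et al.\ \cite{lee}. Attia and Tandon formulated the worst-case problem. They solved it without excess storage \cite{AT-noexcess}, and for two and three worker nodes \cite{AT-small}. Their three-worker result assumes that each part of the excess storage depends on a single batch. For general $K$ they gave a lower bound under uncoded placement and a nearly matching scheme \cite{AT-near}. Elmahdy and Mohajer \cite{EM} determined the exact worst-case load under uncoded placement, and their theorem is our starting point. Wan et al.\ \cite{wan} studied the variant in which the worker nodes transmit to one another.

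\subsubsection{Coded Placement in Coded Caching}
In the caching problem of Maddah-Ali and Niesen \cite{MN}, coding across files is known to help for small caches \cite{CFL,TC,GV,KRJ-small} and for large caches \cite{KRJ-large}. Any caching scheme for $N$ users yields a shuffling scheme: each worker node simulates $N/K$ users in its excess storage. In this way the scheme of G\'omez-Vilardeb\'o \cite{GV} gives the load $(N+1)/\hS-1$ at $\hS=1+1/g$, for $g=1,\dots,N$. For large $K$, this already improves on uncoded placement when $1<\hS<2$. However, it makes no use of the batches under processing, and it stays strictly above $\frac{N}{K}\frac{K-\hS}{\hS}$.

Several of our tools come from this literature. Storing parities of subfiles of different files, and delivering enough to solve them, is due to Chen, Fan and Letaief \cite{CFL} and Tian and Chen \cite{TC}. Coding within files so as to run a scheme designed for fewer users appears in hotplug caching \cite{hotplug,hotplugRM}. Exterior powers have been used to construct regenerating codes \cite{DLW}. Our lower bounds adapt the averaging method of Yu, Maddah-Ali and Avestimehr \cite{YMA}, and the large-cache bound of \cite{KRJ-large}, to worker nodes that already hold a batch.

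\subsection{Main Contributions}
\begin{itemize}
\item We achieve the load $\frac{N}{K}\frac{K-\hS}{\hS}$ at a new storage size in each interval $(t,t+1)$, $1\leq t\leq K-2$. Hence the trade-off of \cite{EM} can be lowered at every non-integer $\hS<K-1$, for every $K\geq 3$.
\item We give a second scheme for small excess storage. It uses the batches under processing to relay cached symbols along the cycles of the shuffle, and it goes below $\frac{N}{K}\frac{K-\hS}{\hS}$ for every $K\geq 4$.
\item We prove lower bounds with no restriction on the placement. They give the exact optimal load at both ends of the storage range for every $K\geq3$, and on the whole range for $K=3$. They also give its second-order term when $1/K\ll \hS-1\ll 1/\sqrt{K}$.
\end{itemize}
The schemes work for every shuffle and for any number of iterations. The saving reaches $20\%$ for $K=3$ and $K=4$, while for large $K$ it is a lower-order term. We do not lower the load at integer values of $\hS$.

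\subsection{Paper Outline}
Section~\ref{sec:model} states the problem and the results. Section~\ref{sec:place} describes what the two placements have in common. The schemes are presented in Sections~\ref{sec:general} and~\ref{sec:small}, and the converse in Section~\ref{sec:converse}. Section~\ref{sec:conclusion} concludes the paper. The lemmas and corollaries are proved in the appendices.

\section{Problem Formulation and Main Results}\label{sec:model}
\subsection{Formulation of Data Shuffling Problem}
Write $[K]=\{1,\dots,K\}$. A master node holds independent, uniformly distributed files $F^1,\dots,F^N$ of unit size. It is connected to worker nodes $W_1,\dots,W_K$ by an error-free broadcast link. Throughout, $K\geq 3$ and $q=N/K$ is an integer.

At each iteration, $[N]$ is partitioned into sets $u(1),\dots,u(K)$ of size $q$, and $W_k$ processes the batch $\cP_k=(F^n:n\in u(k))$. Its cache $\cZ_k$ is a function of the files, of size at most $S=q\hS$, that determines $\cP_k$. Here $1\leq \hS\leq K$.

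Once the caches are fixed, the next partition $d(1),\dots,d(K)$ is revealed, and the master node broadcasts a function $\cX$ of the files. From $(\cZ_k,\cX)$, worker node $W_k$ must compute its next cache without error. That cache obeys the same size constraint and determines the files in $d(k)$.

The worst-case load of a scheme is the largest size of $\cX$ over all iterations and all sequences of partitions. Let $R^\star(\hS)$ be its infimum over all schemes and all file lengths. By memory-sharing, $R^\star$ is convex. Define
\begin{equation}
R_0(\hS)=q\,\frac{K-\hS}{\hS},
\end{equation}
and let $\Ru$ be the piecewise linear function that agrees with $R_0$ at $\hS=1,\dots,K$. By \cite[Theorem~4]{EM},
\begin{equation}\label{eq:EM}
R^\star(\hS)\leq \Ru(\hS).
\end{equation}
Moreover, $\Ru$ is the optimal load when the caches are uncoded \cite{EM,AT-near}.

\subsection{File Transition Graph}
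The file transition graph has one vertex per worker node, and an edge from $W_i$ to $W_k$ for each file in $u(i)\cap d(k)$. All in-degrees and out-degrees equal $q$. By Hall's theorem, the edges can be partitioned into $q$ subgraphs in which all in-degrees and out-degrees equal one \cite[Lemma~7]{EM}. Each subgraph is a disjoint union of directed cycles, where a loop is a cycle of length one.

\subsection{Main Results}
The first theorem places a new point on the curve $R_0$ between consecutive integers.

\begin{theorem}\label{thm:general}
For every $t\in[K-2]$ and $\hS=\frac{tK}{K-1}$,
\begin{equation}
R^\star(\hS)\leq q\,\frac{K-1-t}{t}=R_0(\hS).
\end{equation}
\end{theorem}
The scheme is given in Section~\ref{sec:general}. The next theorem concerns small excess storage.

\begin{theorem}\label{thm:small}
Let $j$ be an integer with $1\leq j\leq K/2$, and let $f_j=K-1+\binom{j-1}{2}$. For $\hS=1+j/f_j$,
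\begin{equation}\label{eq:small}
R^\star(\hS)\leq q\left(K-\frac{K+(K-2)j}{f_j}\right)
=q\left((K-1)(2-\hS)+\frac{1}{f_j}\binom{j}{2}\right).
\end{equation}
\end{theorem}
The scheme is given in Section~\ref{sec:small}. The following bounds, proved in Section~\ref{sec:converse}, hold for all schemes.

\begin{theorem}\label{thm:converse}
For every $\hS\in[1,K]$ and every $j\in[K-1]$ with $\binom{j}{2}\leq K-1$,
\begin{equation}\label{eq:lb-small}
\frac{R^\star(\hS)}{q}\geq K-1-(K-j)(\hS-1)-\frac{1}{K-1}\binom{j}{2}.
\end{equation}
In addition,
\begin{equation}\label{eq:lb-large}
\frac{R^\star(\hS)}{q}\geq\max\left\{\frac{1}{K-2}\left(K-\frac{1}{K-1}-\hS\right),\ \frac{K-\hS}{K-1}\right\}.
\end{equation}
\end{theorem}

The three corollaries below are derived in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:strict}
We have $R^\star(\hS)<\Ru(\hS)$ for every non-integer $\hS\in(1,K-1)$. Furthermore, at the storage sizes of Theorem~\ref{thm:small},
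\begin{equation}\label{eq:gap}
R_0(\hS)-R^\star(\hS)\geq q\,\frac{\binom{j}{2}\left(K-\binom{j+1}{2}\right)}{f_j(f_j+j)}.
\end{equation}
The right-hand side is positive when $j\geq2$ and $\binom{j+1}{2}<K$. It is $(\frac18+o(1))q$ when $K\to\infty$ and $j\sim\sqrt{2K/3}$.
\end{corollary}

\begin{corollary}\label{cor:exact}
The optimal load over all placements satisfies
\begin{equation}\label{eq:exact}
\frac{R^\star(\hS)}{q}=
\begin{cases}
(K-1)(2-\hS), & 1\leq\hS\leq\frac{K}{K-1},\\[3pt]
K-1-\frac{1}{K-1}-(K-2)(\hS-1), & \frac{K}{K-1}\leq\hS\leq\frac{K+1}{K-1},\\[3pt]
\frac{1}{K-2}\left(K-\frac{1}{K-1}-\hS\right), & \frac{K(K-2)}{K-1}\leq\hS\leq K-1,\\[3pt]
\frac{K-\hS}{K-1}, & K-1\leq\hS\leq K.
\end{cases}
\end{equation}
For $K=4$, we also have $R^\star(\hS)/q=3-\hS$ for $\frac53\leq\hS\leq2$.
\end{corollary}

\begin{remark}
For $K=3$, \eqref{eq:exact} covers all storage sizes. The corner points $(\hS,R^\star/q)$ are
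\[
(1,2),\quad (\tfrac32,1),\quad(2,\tfrac12),\quad(3,0).
\]
The value at $\hS=\frac32$ under the placement assumptions of \cite{AT-small,EM} is $\frac54$. For $K=4$, the optimal curve joins $(1,3)$, $(\frac43,2)$, $(\frac53,\frac43)$, $(2,1)$, and it joins $(\frac83,\frac12)$, $(3,\frac13)$, $(4,0)$.
\end{remark}

\begin{corollary}\label{cor:second}
Let $K\to\infty$ and $\hS=1+x$, where $Kx\to\infty$ and $Kx^2\to0$. Then
\begin{equation}
\frac{R^\star(\hS)}{q}=(K-1)(1-x)+\left(\frac12+o(1)\right)Kx^2 .
\end{equation}
\end{corollary}
The same expansion of $R_0/q$ has the coefficient $1$ in place of $\frac12$.

\subsection{Illustrative Example}
\noindent\textbf{Example 1 (Single-Cycle File Transition Graph)}:
{\it Let $N=K=4$ and $S=5/3$. Worker nodes $W_1,\dots,W_4$ process files $A,B,C,D$, respectively. Each file has three subfiles, labeled by the worker nodes that are not processing it. Worker node $W_k$ stores its own file and two sums of the subfiles labeled $k$. For instance,
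\[
\cZ_1=(A_2,\ A_3,\ A_4,\ B_1\oplus C_1,\ C_1\oplus D_1).
\]
Suppose that $W_1,\dots,W_4$ are next assigned $B,C,D,A$. The master node broadcasts
\[
\cX=(A_2\oplus B_4,\ \ B_3\oplus C_1,\ \ C_4\oplus D_2,\ \ D_1\oplus A_3).
\]
Using its own file, $W_1$ obtains $B_4$ and $D_1$. Its two stored sums then give $C_1$ and $B_1$. Finally, $C_1$ and the second sub-message give $B_3$. The other worker nodes decode by cyclic symmetry. The load is $4/3$, whereas $\Ru(5/3)=5/3$ and $R_0(5/3)=7/5$. \hfill$\blacklozenge$}

\section{Cache Placement}\label{sec:place}
\subsection{File Partitioning and Labeling}
We work over a sufficiently large finite field $\FF$ of characteristic two. Let
\[
G=\Big\{z\in\FF^K:\ \sum\nolimits_k z_k=0\Big\}.
\]
An element of $G$ carries $K-1$ symbols of information, and any $K-1$ of its coordinates may be chosen freely and determine it. Coordinate $k$ plays the role of the subfile labeled by $W_k$. In this representation the labels do not depend on which worker node is processing the file.

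\subsection{Cache Placement and Updating}
In both schemes, $\cZ_k$ is a minimal linear description of the pair $(\cP_k,\Phi_k)$. Here $\Phi_k$ is a linear function of the data-set that is \emph{the same at all iterations}. The size bounds we prove for this pair hold for every partition. After decoding, $W_k$ knows its new batch and still knows $\Phi_k$, so it can form its next cache. It therefore suffices to treat a single shuffle.

\section{Coded Shuffling for General Storage: Proof of Theorem~\ref{thm:general}}\label{sec:general}
\subsection{The Base Scheme $(t=1)$}
Fix distinct $\alpha_1,\dots,\alpha_K\in\FF$, and let
\[
U=\Big\{y\in\FF^K:\ \sum\nolimits_k y_k=\sum\nolimits_k\alpha_ky_k=0\Big\}.
\]
Then $\dim U=K-2$. Since $K\geq 3$, no coordinate vanishes identically on $U$. Fix vectors $p_1,\dots,p_N\in\FF^q$, any $q$ of which are linearly independent. For files $F^n\in G$, define the parity vector of $W_k$ by
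\begin{equation}\label{eq:parity}
E_k=\sum_{n=1}^N F^n_k\,p_n\in\FF^q .
\end{equation}

\begin{lemma}\label{lem:base}
For all partitions $u$ and $d$, there are linear maps $Y_1,\dots,Y_K:G^N\to\FF^{q(K-1)}$ with
\begin{equation}\label{eq:relations}
\sum\nolimits_kY_k=\sum\nolimits_k\alpha_kY_k=0,
\end{equation}
such that, for every $k$, the files in $d(k)$ are linear functions of $(Y_k,E_k,\cP_k)$.
\end{lemma}
The proof is in Appendix~\ref{app:base}. By \eqref{eq:relations}, $Y=(Y_1,\dots,Y_K)$ takes values in $\FF^{q(K-1)}\otimes U$, so it can be broadcast with load $q(K-2)$. The essential point is that $U$ does not depend on the shuffle. It can therefore be built into the placement for larger~$t$.

\subsection{Extension to $t\in[K-2]$}
Let $\Lambda^sU$ be the $s$th exterior power of $U$, of dimension $\binom{K-2}{s}$. Let $\iota_k:\Lambda^sU\to\Lambda^{s-1}U$ be contraction with the $k$th coordinate. It is zero on $\Lambda^0U$, and
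\begin{equation}\label{eq:leibniz}
\iota_k(y\wedge\xi)=y_k\,\xi-y\wedge\iota_k\xi\qquad (y\in U).
\end{equation}
In a basis of $U$ in which only one vector has a nonzero $k$th coordinate, one sees that $\iota_k$ has rank $\binom{K-3}{t-2}$ on $\Lambda^{t-1}U$. This is a fraction $\mu=\frac{t-1}{K-2}$ of the dimension.

\subsection*{Placement}
Regard each file as an element of $G\otimes\Lambda^{t-1}U$. Then \eqref{eq:parity} defines $E_k\in\FF^q\otimes\Lambda^{t-1}U$. Put
\[
\Phi_k=(\iota_kF^1,\dots,\iota_kF^N,E_k).
\]
The contractions of the files outside $\cP_k$ have total size $(N-q)\mu$. The vector $E_k$ has size $q/(K-1)$, but $\iota_kE_k$ is determined by the contractions of the files. So only a fraction $1-\mu$ of $E_k$ has to be stored. The normalized cache size is at most
\[
1+(K-1)\mu+\frac{1-\mu}{K-1}=\frac{K}{K-1}\big(1+(K-2)\mu\big)=\frac{tK}{K-1}.
\]

\subsection*{Encoding}
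Write $F=(F^1,\dots,F^N)$. Then $(Y\otimes\id)F$ lies in $\FF^{q(K-1)}\otimes U\otimes\Lambda^{t-1}U$. Let $\mathsf{w}$ denote the wedge product of the last two factors. The master node broadcasts
\[
\cX=\mathsf{w}\big((Y\otimes\id)F\big)\in\FF^{q(K-1)}\otimes\Lambda^tU .
\]
A file has $(K-1)\binom{K-2}{t-1}$ symbols, so the load is $q\binom{K-2}{t}/\binom{K-2}{t-1}=q(K-1-t)/t$.

\subsection*{Decoding}
By \eqref{eq:leibniz},
\[
\iota_k\cX=(Y_k\otimes\id)F-\mathsf{w}\big((Y\otimes\id)(\iota_kF)\big).
\]
Worker node $W_k$ computes the last term from $\Phi_k$, and thus obtains $(Y_k\otimes\id)F$. It also knows $E_k$ and $\cP_k$. The linear decoder of Lemma~\ref{lem:base}, tensored with the identity of $\Lambda^{t-1}U$, returns its new batch. This proves Theorem~\ref{thm:general}. \hfill$\blacksquare$

\section{Coded Shuffling for Small Excess Storage: Proof of Theorem~\ref{thm:small}}\label{sec:small}
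\subsection*{Placement}
Let $h=\binom{j-1}{2}$ and $f=f_j=K-1+h$. Regard each file as an element of $G\oplus\FF^h$. As before, $F^n_k$ is the $k$th coordinate of its component in $G$. The other $h$ coordinates are called \emph{spare}.

Choose a $jq\times N$ matrix $\mathbf{M}$ with the following property: for any collection of at most $jq$ pairwise disjoint nonempty subsets of $[N]$, the images under $\mathbf{M}$ of their indicator vectors are linearly independent. For each collection, this is implied by the non-vanishing of a nonzero polynomial in the entries of $\mathbf{M}$. There are finitely many collections, so $\mathbf{M}$ exists when $\FF$ is large enough. Put
\[
\Phi_k=\mathbf{M}\,(F^1_k,\dots,F^N_k)^{\mathsf T}.
\]
The normalized cache size is at most $1+j/f$.

\subsection*{Encoding}
Decompose the file transition graph into $q$ subgraphs as in Section~\ref{sec:model}. Within one subgraph, name each file after the worker node that is processing it. Then $W_k$ requests file $\tau(k)$, for a permutation $\tau$ of $[K]$.

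\begin{lemma}\label{lem:relay}
For every permutation $\tau$ of $[K]$, there is a subspace $\cC\subseteq(G\oplus\FF^h)^K$ with
\[
\dim\cC\geq K+(K-2)j
\]
that has the following property. For each $k$, there is a collection of at most $j$ pairwise disjoint nonempty subsets of $[K]$ such that every $(v^1,\dots,v^K)\in\cC$ with $v^k=0$ satisfies:
\begin{enumerate}
\item[(a)] the vector $(v^1_k,\dots,v^K_k)$ is a linear combination of the indicator vectors of these subsets;
\item[(b)] if $(v^1_k,\dots,v^K_k)=0$, then $v^{\tau(k)}=0$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:relay}. For each subgraph, the master node broadcasts the coset of its $K$ files modulo the corresponding subspace $\cC$. The total load is at most $q\big(Kf-K-(K-2)j\big)/f$, which is \eqref{eq:small}.

\subsection*{Decoding}
Suppose that two data-sets give the same broadcast message and the same cache $\cZ_k$, and let $v$ be their difference. The restriction of $v$ to each subgraph lies in the corresponding $\cC$, and it vanishes on the file processed by $W_k$.

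By (a), the vector $(v^1_k,\dots,v^N_k)$ is a combination of the indicator vectors of at most $jq$ disjoint nonempty sets. It is also annihilated by $\mathbf{M}$, so it is zero. By (b), $v$ vanishes on every file in $d(k)$. Hence $(\cZ_k,\cX)$ determines the new batch of $W_k$. This proves Theorem~\ref{thm:small}. \hfill$\blacksquare$

\section{Converse Proof for Arbitrary Cache Placement: Proof of Theorem~\ref{thm:converse}}\label{sec:converse}
Fix a scheme with worst-case load $qr$, and consider its caches at one iteration. We use only shuffles that move whole batches. Normalize entropy so that each batch has entropy one. Then the batches are independent, $H(\cZ_k)\leq\hS$, and $H(\cZ_k\mid\cP_k)\leq\hS-1$. Every broadcast message has entropy at most $r$.

\subsection{Small Storage}
Let $\sigma$ be a uniformly random permutation of $[K]$. Write $\cZ_{\sigma[a]}=(\cZ_{\sigma(1)},\dots,\cZ_{\sigma(a)})$, and define $\cP_{\sigma[a]}$ in the same way. For $a\geq1$, $b\geq0$ and $a+b\leq K$, let
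\[
\rho(a,b)=\EE_\sigma\, H\big(\cZ_{\sigma[a]}\mid\cP_{\sigma[K-b]}\big).
\]

\begin{lemma}\label{lem:han}
On the range $a,b\geq1$, $a+b\leq K$, the ratio $\rho(a,b)/(ab)$ is non-increasing in $a$ and in $b$.
\end{lemma}
The proof is in Appendix~\ref{app:han}.

Let $\cX$ be the message for the cyclic shuffle that assigns $\cP_{\sigma(k+1)}$ to $W_{\sigma(k)}$. For every $k\in[K]$, the variables $(\cX,\cP_{\sigma(1)},\cZ_{\sigma[k-1]})$ determine $\cP_{\sigma[k]}$. The chain rule gives
\[
K\leq H\big(\cX,\cP_{\sigma(1)},\cZ_{\sigma[K-1]}\big)\leq r+1+\sum_{k=1}^{K-1}H\big(\cZ_{\sigma(k)}\mid\cZ_{\sigma[k-1]},\cP_{\sigma[k]}\big).
\]
Bound each of the first $K-j$ terms by $\hS-1$. In the remaining terms, put $k=K-i$ and average over $\sigma$. This yields
\begin{equation}\label{eq:chain}
r\geq K-1-(K-j)(\hS-1)-\sum_{i=1}^{j-1}\big[\rho(K-i,i)-\rho(K-i-1,i)\big].
\end{equation}
Define
\[
\omega_i=\frac{\rho(K-i,i)}{i(K-i)},\qquad T_i=\binom{j}{2}-\binom{i+1}{2}.
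\]
For $1\leq i\leq j-1$, the assumptions on $j$ imply $0\leq T_i\leq K-2\leq i(K-i-1)$. By Lemma~\ref{lem:han},
\[
\rho(K-i-1,i)\geq i(K-i-1)\max\{\omega_i,\omega_{i+1}\}\geq\big(i(K-i-1)-T_i\big)\omega_i+T_i\,\omega_{i+1}.
\]
Since $i+T_i=T_{i-1}$, the $i$th bracket in \eqref{eq:chain} is at most $T_{i-1}\omega_i-T_i\omega_{i+1}$. As $T_{j-1}=0$, the sum is at most $T_0\omega_1=\binom j2\omega_1$. Finally $\rho(K-1,1)\leq1$, because only one batch is absent from the conditioning. Thus $\omega_1\leq1/(K-1)$, and \eqref{eq:lb-small} follows.

\subsection{Large Storage}
For $s\in[K-1]$, let $\cX_s$ be the message for the shuffle that assigns $\cP_{k+s}$ to $W_k$, with indices modulo $K$. The variables $\cZ_1,\cX_1,\dots,\cX_{K-1}$ determine all batches. Hence $\hS+(K-1)r\geq K$.

For $k\in[K-1]$, let $Q_k$ consist of $\cZ_k$ and all $\cX_s$ with $s\neq K-k$. Then $Q_k$ determines $\cP_1,\dots,\cP_{K-1}$, and $(Q_k,\cX_{K-k})$ determines all batches. Therefore
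\begin{align*}
K&\leq H(Q_k)+H(\cX_{K-k}\mid Q_k)\\
&\leq\hS+(K-2)r+H\big(\cX_{K-k}\mid\cX_1,\dots,\cX_{K-k-1},\cP_1,\dots,\cP_{K-1}\big).
\end{align*}
Summed over $k\in[K-1]$, the last terms equal $H(\cX_1,\dots,\cX_{K-1}\mid\cP_1,\dots,\cP_{K-1})$, which is at most one. Averaging over $k$ gives $\hS+(K-2)r\geq K-\frac1{K-1}$. This proves \eqref{eq:lb-large} and Theorem~\ref{thm:converse}. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}
We showed that uncoded placement is suboptimal for worst-case data shuffling at every non-integer normalized storage below $K-1$, and optimal from $K-1$ on. We determined the optimal load over all placements at both ends of the storage range, and everywhere for three worker nodes. We also showed that $\frac NK\frac{K-\hS}{\hS}$ is not a lower bound when $K\geq4$, even for linear schemes.

The middle of the storage range is not settled here. The smallest remaining case is $K=4$ with $2<\hS<8/3$. For $K\geq5$, we do not know whether coded placement can lower the load at the integers $2\leq\hS\leq K-2$.

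\appendices
\section{Proof of Lemma~\ref{lem:base}}\label{app:base}
Call file $n$ \emph{stationary} if $n\in u(k)\cap d(k)$ for some $k$. Suppose that two different worker nodes have stationary files. Choose one such file from each, and exchange the two in $d$. It suffices to prove the lemma for the modified partition, since each worker node already holds the request that was removed. After repeating this step, all stationary files belong to one worker node $W_i$. Let $\lambda\geq0$ be their number.

Let $\pi:\FF^q\to\FF^{q-\lambda}$ be a surjective linear map whose kernel is spanned by the vectors $p_n$ of the stationary files. We construct $Y_k=(Y'_k,Y''_k)$, with parts of lengths $(K-1)(q-\lambda)$ and $(K-1)\lambda$.

\emph{The first part.} Let $\beta_\ell=(1,\alpha_\ell,\dots,\alpha_\ell^{K-2})\in\FF^{K-1}$ for $\ell\in[K]$. Any $K-1$ of these vectors are independent. For a file $n\in u(o)\cap d(k)$ with $o\neq k$, define $a_n,b_n\in\FF^{K-1}$ by
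\begin{equation}\label{eq:ab}
a_n+b_n+\sum_\ell F^n_\ell\beta_\ell=0,\qquad
\alpha_oa_n+\alpha_kb_n+\sum_\ell\alpha_\ell F^n_\ell\beta_\ell=0.
\end{equation}
Both are linear functions of $F^n$, and
\[
b_n=\frac{1}{\alpha_o-\alpha_k}\sum_{\ell\neq o}(\alpha_\ell-\alpha_o)F^n_\ell\,\beta_\ell .
\]
So $b_n$ determines $F^n_\ell$ for all $\ell\neq o$, and hence determines $F^n$. Put
\[
Y'_k=\beta_k\otimes\pi E_k+\sum_{n\in u(k)\setminus d(k)}a_n\otimes\pi p_n+\sum_{n\in d(k)\setminus u(k)}b_n\otimes\pi p_n .
\]
Stationary files do not contribute to $Y'$. By \eqref{eq:ab}, the contribution of every other file satisfies \eqref{eq:relations}. From $(Y'_k,E_k,\cP_k)$, worker node $W_k$ obtains
\begin{equation}\label{eq:obtained}
\sum_{n\in d(k)\setminus u(k)}b_n\otimes\pi p_n .
\end{equation}
For $k=i$, the vectors $\pi p_n$ in this sum form a basis of $\FF^{q-\lambda}$, because $\{p_n:n\in d(i)\}$ is a basis of $\FF^q$. Thus $W_i$ decodes its new batch.

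\emph{The second part.} Let $k\neq i$, so that $d(k)\cap u(k)=\varnothing$. The $q$ vectors $\pi p_n$ with $n\in d(k)$ span $\FF^{q-\lambda}$. Those with $n\in d(k)\cap u(i)$ are independent, because these files and the stationary files are distinct members of $u(i)$. Extend them to a basis chosen from the $q$ vectors. The unused indices form a set $D_k\subseteq d(k)\setminus u(i)$ of size $\lambda$. Once $W_k$ knows the files in $D_k$, it recovers the rest of $d(k)$ from \eqref{eq:obtained}.

For each $k\neq i$, assign the $\lambda$ standard basis vectors of $\FF^\lambda$ to the files $n\in D_k$, and call them $e_n$. Such a file lies in $u(o)$ for some $o\notin\{i,k\}$. Since $\alpha_i\neq\alpha_o$, there is a vector $y^n\in U$ supported on $\{i,o,k\}$ with $y^n_k=1$. For $\ell\in[K]$, put
\[
Y''_\ell=\sum_{k\neq i}\ \sum_{n\in D_k}y^n_\ell\,F^n\otimes e_n\ \in G\otimes\FF^\lambda .
\]
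These maps satisfy \eqref{eq:relations}, because $y^n\in U$. For $k\neq i$, $Y''_k$ equals $\sum_{n\in D_k}F^n\otimes e_n$ plus a linear function of $\cP_k$. Hence $W_k$ recovers the files in $D_k$. All decoding steps are linear, which proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}
Describe $v^n$ by $f$ free \emph{positions}: the $K-1$ coordinates $v^n_\ell$ with \emph{label} $\ell\neq n$, and the $h$ spare coordinates. Let $\gamma$ be the number of cycles of $\tau$. The required dimension is $K(j+1)-2j$.

\subsection{The Construction on One Cycle}
Identify the members of a cycle of length $a$ with $\mathbb{Z}_a$, so that $\tau(k)=k+1$. Given a width $0\leq w\leq a-1$, introduce free variables $x_{k,s}$ for $k\in\mathbb{Z}_a$ and $s\in[w]$, and a free vector $z$ of length $f-\binom{w+1}{2}$. Fill the files of the cycle as follows.
\begin{enumerate}
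\item Write $x_{k,s}$ in the position labeled $k$ of file $k+s$.
\item Write a \emph{copy} of $x_{k,s}$ in one position of each of the files $k+1,\dots,k+s-1$. These positions are specified below.
\item In each file, write the coordinates of $z$ in the remaining positions, one in each.
\end{enumerate}
File $n$ then contains exactly $z$ and the variables
\begin{equation}\label{eq:content}
x_{n-e,s},\qquad 1\leq e\leq s\leq w .
\end{equation}
The $w$ variables with $e=s$ occupy the labels $n-1,\dots,n-w$. The other $\binom w2$ are copies. The resulting subspace has dimension
\begin{equation}\label{eq:dim}
aw+f-\binom{w+1}{2}=f+\sum_{s=1}^{w}(a-s).
\end{equation}

Property (b) holds wherever the copies are placed. Indeed, by \eqref{eq:content}, everything in file $k+1$ also appears in file $k$, except for $x_{k,1},\dots,x_{k,w}$. These variables equal $v^{k+1}_k,\dots,v^{k+w}_k$.

\subsection{$\gamma=1$}
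Take $w=j$. In file $n$, place the copy of $x_{n-1,s}$ at the label $n-1+s$, for $2\leq s\leq j$. Since $K\geq2j$, the labels $n-j,\dots,n-1$ and $n+1,\dots,n+j-1$ are distinct and differ from $n$. Place the other $\binom j2-(j-1)=h$ copies in the spare positions. By \eqref{eq:dim},
\[
\dim\cC=Kj+f-\binom{j+1}{2}=K(j+1)-2j .
\]
Suppose that $v^k=0$. Then $z=0$. A copy placed at the label $k$ is a copy of some $x_{k-s,s}$. This variable appears in file $k$, so it is also zero. Hence $(v^1_k,\dots,v^K_k)$ is supported on $\{k+1,\dots,k+j\}$, and (a) holds with $j$ singletons.

\subsection{$2\leq\gamma\leq j$}
Let $j'=j+1-\gamma$, so that $1\leq j'\leq j-1$. On a cycle of length $a$, take $w=\min\{j',a-1\}$. Different cycles use separate variables. Place all copies in spare positions, which is possible because $\binom w2\leq h$. In step 3, fill each label outside the cycle with the same coordinate of $z$ in all files of the cycle.

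Suppose that $v^k=0$. On the cycle that contains $k$, the vector $(v^1_k,\dots,v^K_k)$ is supported on $\{k+1,\dots,k+w\}$. On each other cycle it is constant. So (a) holds with at most $j'+\gamma-1=j$ sets.

The terms $a-s$ with $s\geq a$ are not positive, so \eqref{eq:dim} is at least $f+\sum_{s=1}^{j'}(a-s)$. Summing over the cycles gives
\[
\dim\cC\geq\gamma f+Kj'-\gamma\binom{j'+1}{2}=K(j+1)-\gamma+\gamma\left(h-\binom{j'+1}{2}\right).
\]
For $\gamma=2$, the last parenthesis equals $-(j-1)$, and the bound is $K(j+1)-2j$. For $\gamma\geq3$, that parenthesis is non-negative, and the bound is at least $K(j+1)-j$.

\subsection{$\gamma\geq j+1$}
Group the cycles into $j+1$ nonempty classes. Let $\cC$ consist of the tuples whose files are equal within each class. Then
\[
\dim\cC=(j+1)f\geq(j+1)(K-1)\geq K(j+1)-2j .
\]
If $v^k=0$, then all files in the class of $k$ vanish, which gives (b). The vector $(v^1_k,\dots,v^K_k)$ is constant on each of the other $j$ classes, which gives (a). \hfill$\blacksquare$

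\section{Proof of Lemma~\ref{lem:han}}\label{app:han}
Set $\rho(0,b)=0$. A sequence that starts at zero and has non-increasing increments has a non-increasing ratio to its index. It therefore suffices to examine the increments of $\rho$.

For fixed $b$, the first $K-b$ entries of $\sigma$ are exchangeable, so
\[
\rho(a,b)-\rho(a-1,b)=\EE_\sigma\,H\big(\cZ_{\sigma(K-b)}\mid\cZ_{\sigma[a-1]},\cP_{\sigma[K-b]}\big).
\]
This is non-increasing in $a$. For fixed $a$, the last $b$ entries of $\sigma$ are exchangeable and the batches are independent, so
\[
\rho(a,b)-\rho(a,b-1)=\EE_\sigma\,I\big(\cZ_{\sigma[a]};\cP_{\sigma(K)}\mid\cP_{\sigma[K-b]}\big)=\EE_\sigma\,I\big(\cZ_{\sigma[a]},\cP_{\sigma[K-b]};\cP_{\sigma(K)}\big).
\]
This is non-increasing in $b$, and $\rho(a,0)=0$. \hfill$\blacksquare$

\section{Proofs of the Corollaries}\label{app:cor}
\subsection{Corollary~\ref{cor:strict}}
For $t\in[K-2]$, the point $tK/(K-1)$ lies in $(t,t+1)$. At this point $R^\star\leq R_0<\Ru$, by Theorem~\ref{thm:general} and the strict convexity of $R_0$. The function $R^\star-\Ru$ is convex on $[t,t+1]$, and by \eqref{eq:EM} it is not positive at the endpoints. It is therefore negative on all of $(t,t+1)$.

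At $\hS=1+j/f_j$, subtracting \eqref{eq:small} from $R_0$ gives
\[
\frac{R_0(\hS)-R^\star(\hS)}{q}\geq\frac{Kj^2}{f_j(f_j+j)}-\frac{j(j+1)}{2f_j}.
\]
This is \eqref{eq:gap}, because $f_j+j=K+\binom j2$. If $j^2/2\sim K/3$, the right-hand side tends to $\frac13\cdot\frac23\big/\left(\frac43\right)^2=\frac18$. \hfill$\blacksquare$

\subsection{Corollary~\ref{cor:exact}}
The first two lines of \eqref{eq:exact} are lower bounds by \eqref{eq:lb-small} with $j=1,2$. The last two are lower bounds by \eqref{eq:lb-large}. For $K=4$, the bound $3-\hS$ is \eqref{eq:lb-small} with $j=3$. By convexity, it remains to achieve the endpoints $(\hS,R/q)$ of the segments.
\begin{itemize}
\item The points $\big(\frac K{K-1},K-2\big)$ and $\big(\frac{K(K-2)}{K-1},\frac1{K-2}\big)$ are given by Theorem~\ref{thm:general} with $t=1$ and $t=K-2$.
\item For $K\geq4$, the point $\big(\frac{K+1}{K-1},K-3+\frac1{K-1}\big)$ is given by Theorem~\ref{thm:small} with $j=2$.
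\item All other endpoints have integer $\hS$ and are given by \eqref{eq:EM}. \hfill$\blacksquare$
\end{itemize}

\subsection{Corollary~\ref{cor:second}}
Let $D(x)=R^\star(1+x)/q-(K-1)(1-x)$. This function is convex, and $D(0)=0$. Since $\lceil Kx\rceil=o(\sqrt K)$, we may apply \eqref{eq:lb-small} with $j=\lceil Kx\rceil$. It gives
\[
D(x)\geq(j-1)x-\frac{1}{K-1}\binom j2=\left(\frac12-o(1)\right)Kx^2 .
\]
For the upper bound, fix $\epsilon>0$ and take $j=\lceil(1+\epsilon)Kx\rceil$. Then $f_j\sim K$, so $x\leq j/f_j$ for large $K$. Theorem~\ref{thm:small} gives $D(j/f_j)\leq\binom j2/f_j$. By convexity, $D(x)\leq x(j-1)/2\leq(1+\epsilon)Kx^2/2$. Letting $\epsilon\to0$ completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{lee} K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
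\bibitem{EM} A.~Elmahdy and S.~Mohajer, ``On the fundamental limits of coded data shuffling for distributed machine learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020; arXiv:1807.04255.
\bibitem{AT-noexcess} M.~A. Attia and R.~Tandon, ``On the worst-case communication overhead for distributed data shuffling,'' arXiv:1609.09823, 2016.
\bibitem{AT-small} M.~A. Attia and R.~Tandon, ``Information theoretic limits of data shuffling for distributed learning,'' arXiv:1609.05181, 2016.
\bibitem{AT-near} M.~A. Attia and R.~Tandon, ``Near optimal coded data shuffling for distributed learning,'' arXiv:1801.01875, 2018.
\bibitem{wan} K.~Wan, D.~Tuninetti, M.~Ji, G.~Caire, and P.~Piantanida, ``Fundamental limits of decentralized data shuffling,'' arXiv:1807.00056, 2018.
\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
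\bibitem{CFL} Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for small buffer users,'' arXiv:1407.1935, 2014.
\bibitem{TC} C.~Tian and J.~Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
\bibitem{GV} J.~G\'omez-Vilardeb\'o, ``Fundamental limits of caching: Improved bounds with coded prefetching,'' arXiv:1612.09071, 2016.
\bibitem{KRJ-small} K.~P. Vijith Kumar, B.~K. Rai, and T.~Jacob, ``The exact rate memory tradeoff for small caches with coded placement,'' arXiv:2102.04797, 2021.
\bibitem{KRJ-large} K.~P. Vijith Kumar, B.~K. Rai, and T.~Jacob, ``The exact rate memory tradeoff for large caches with coded placement,'' preprint, 2021.
\bibitem{hotplug} Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022.
\bibitem{hotplugRM} D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.
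\bibitem{DLW} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, 2021.
\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.
\end{thebibliography}

\end{document}
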